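\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Neig}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\df}{\doteq}
\newcommand{\Dirac}[1]{\boldsymbol{\delta}_{#1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{A Short Proof of Stochastic Stability for Perturbed Learning Automata in Positive-Utility Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Chasparis' stochastic-stability theorem for perturbed learning automata. According to that theorem, in every finite positive-utility game, the invariant probability measures of the dynamics converge, as the perturbation vanishes, to the invariant distribution of a finite Markov chain on the pure strategy states. The proof rests on one observation: by the inequality of arithmetic and geometric means, a fixed power of the probability of any action profile is a submartingale of the unperturbed process. This gives almost sure absorption, continuity of the absorption probabilities and irreducibility of the finite chain. Testing the invariance equation against the absorption probabilities then identifies the limit. As supplements, we show that the minimum-resistance criterion proposed with the theorem is false, and we prove its intended consequence for coordination games directly, for all weakly-acyclic games.
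\end{abstract}

\section{Introduction}\label{sec:intro}

Learning automata are among the least demanding rules for playing a game repeatedly. An agent draws an action from a mixed strategy, observes only its own payoff, and shifts the strategy toward that action in proportion to the payoff. In the \emph{perturbed learning automata} of Chasparis and Shamma \cite{CS12}, each agent also experiments with a small probability $\lambda$. With a constant step-size, the result is a Markov chain on a continuum of states, and the natural question is where its invariant measures concentrate when $\lambda$ is small.

The main theorem of Chasparis \cite[Theorem~3.1]{C19} answers this question for all finite games with positive utilities. In the limit, the mass sits on the pure strategy states. It is distributed according to a finite chain, in which one step consists of a single experiment followed by unperturbed learning. We prove this theorem in full, using one elementary inequality and three textbook facts.

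Section~\ref{sec:pla} describes the dynamics, earlier work and our contributions. Section~\ref{sec:ss} states the theorem, and Section~\ref{sec:proof} proves it. Sections~\ref{sec:states} and~\ref{sec:coord}, which the proof does not use, examine the two applications of the theorem given in \cite{C19}. Section~\ref{sec:concl} concludes.

\textbf{Notation:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set.
\item $\Delta(m)$ is the probability simplex in $\mathbb{R}^m$, with vertices $e_1,\dots,e_m$.
\item $\Neig_\delta(z)$ is the set of states at distance less than $\delta$ from $z$, and $\Dirac{z}$ is the unit mass at $z$.
\item For a measure $\mu$ and a transition kernel $K$, we write $\mu[f]\df\int f\,d\mu$ and $Kf(z)\df\int K(z,dy)f(y)$.
\end{itemize}

\section{Perturbed Learning Automata}\label{sec:pla}

\subsection{Terminology}

There are $n$ agents. Agent $i$ has a finite action set $\cA_i$ and a utility function $u_i$ on the set of action profiles $\cA\df\cA_1\times\dots\times\cA_n$. Its strategy is a vector $x_i\in\cX_i\df\Delta(|\cA_i|)$, and its actions are identified with the vertices of $\cX_i$. We make one assumption on the game.

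\begin{property}[Positive-Utility Property]
All the numbers $u_i(\alpha)$ are strictly positive.
\end{property}

\subsection{Perturbed Learning Automata}

Fix a step-size $\epsilon>0$ and a perturbation factor $\lambda\in[0,1]$. Each round has two stages.
\begin{enumerate}
\item (\emph{action update}) Independently of the others, agent $i$ draws $\alpha_i(t+1)$ from $x_i(t)$ with probability $1-\lambda$. Otherwise it \emph{trembles} and draws $\alpha_i(t+1)$ uniformly from $\cA_i$.
\item (\emph{strategy update}) Agent $i$ sets
\begin{equation}\label{eq:update}
x_i(t+1)=x_i(t)+\epsilon u_i(\alpha(t+1))\,[e_{\alpha_i(t+1)}-x_i(t)].
\end{equation}
\end{enumerate}
To keep the strategies in the simplex we require $\epsilon u_i(\alpha)\le1$; reference \cite{C19} assumes the strict inequality. Since the game is finite, we may then fix $c\in(0,1)$ such that
\begin{equation}\label{eq:c}
c\le\epsilon u_i(\alpha)\le1\qquad\text{for all $i$ and $\alpha$.}
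\end{equation}

\subsection{Related work}

\subsubsection*{Perturbed learning automata}
The theorem first appeared in \cite{C17}. Its proof in \cite{C17,C19} adapts a method developed for aspiration learning by Karandikar et al.\ \cite{KMRV98} and by Chasparis, Arapostathis and Shamma \cite{CAS13}. The recent extension \cite[Theorem~1]{C25} follows the same plan, and we know of no proof along other lines. Section~\ref{sec:disc} compares that plan with ours.

\subsubsection*{Linear learning models}
Absorption in the case $\lambda=0$ is classical. Karlin \cite{K53} studied one agent with two actions and obtained absorption probabilities by iterating the transition operator on test functions. Norman developed a general theory of distance-diminishing models \cite{N68a}, and bounded absorption probabilities by sub- and superharmonic functions \cite{N68b}. We use both iteration and comparison functions. For absorption in two-player games, see B\"orgers and Sarin \cite{BS97}.

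The closest precedent for our key inequality is due to Lamberton, Pag\`es and Tarr\`es \cite[Corollary~1(a)]{LPT04}. For the two-armed bandit, they bound an absorption probability from below by a power of the initial probability, with an exponent of the same form as ours. They derive the bound by expanding an infinite product. Here we observe that the power is itself a submartingale, in every game, and that this is all one needs to know about the unperturbed process.

\subsubsection*{Rare mutations}
On a finite state space, the reduction to a chain on the absorbing states is a theorem of Fudenberg and Imhof \cite{FI06}. Testing a perturbed equation against harmonic functions of the unperturbed operator is the usual solvability condition of singular perturbation theory, and we claim no novelty for it. On the present state space it requires those functions to be continuous, which the submartingale provides.

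\subsection{Contributions}

\begin{enumerate}
\item[(C1)] We give a short proof of \cite[Theorem~3.1]{C19}, with no additional hypothesis and no appeal to the works above (Theorem~\ref{th:main}). This is the purpose of the paper.
\item[(C2)] We give a $2\times2$ counterexample to the minimum-resistance criterion \cite[Theorem~5.1]{C19} (Proposition~\ref{pr:counter}).
\item[(C3)] We prove \cite[Theorem~6.1]{C19} on coordination games without that criterion, and extend it to weakly-acyclic games (Theorem~\ref{th:nash}). A related statement, for a modified rule with aspiration levels, appears in \cite{C25}.
\end{enumerate}

\section{Stochastic Stability}\label{sec:ss}

\subsection{Terminology and notation}

The pair $Z_t\df(\alpha(t),x(t))$ is a Markov chain on the compact set $\cZ\df\cA\times\cX_1\times\dots\times\cX_n$. Let $\Cc(\cZ)$ be the space of continuous real functions on $\cZ$.

\begin{definition}[Pure Strategy State]
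The set $\cS$ of pure strategy states consists of the states $(\alpha,x)$ with $x_i=e_{\alpha_i}$ for every $i$.
\end{definition}

We use the same letter $s=(s_1,\dots,s_n)$ for an action profile and for its pure strategy state. For $z=(\alpha,x)$, let
\[
p_s(z)\df\prod_{i=1}^n x_{is_i}
\]
be the probability that $s$ is played next if nobody trembles. Let $T_sz$ be the state that \eqref{eq:update} produces from $z$ when $s$ is played.

Write $P_\lambda$ for the kernel of the chain and $P\df P_0$ for that of the \emph{unperturbed process}. Write $Q$ for the kernel of a round in which exactly one agent, chosen uniformly, trembles. Then
\begin{equation}\label{eq:P}
Pf(z)=\sum_{s\in\cS}p_s(z)f(T_sz).
\end{equation}
The kernels $P_\lambda$ and $Q$ have the same form, with other polynomials in $x$ as weights. Each $T_s$ is continuous, so all three kernels map $\Cc(\cZ)$ into itself. In particular, by the Krylov--Bogolyubov theorem, $P_\lambda$ has an \emph{invariant probability measure} (i.p.m.) $\mu_\lambda=\mu_\lambda P_\lambda$.

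\subsection{Stochastic stability}

\begin{theorem}[Stochastic Stability]\label{th:main}
There is exactly one probability vector $\pi=(\pi_s)_{s\in\cS}$ with the following properties.
\begin{itemize}
\item[(a)] For every choice of i.p.m.'s $\mu_\lambda$ of $P_\lambda$, $\lambda>0$, the measures $\mu_\lambda$ converge weakly to $\hat\mu\df\sum_{s\in\cS}\pi_s\Dirac{s}$ as $\lambda\downarrow0$.
\item[(b)] $\pi=\pi\hat P$, where $\hat P$ is the stochastic matrix
\begin{equation}\label{eq:Phat}
\hat P_{rs}\df\lim_{t\to\infty}QP^t(r,\Neig_\delta(s)),\qquad r,s\in\cS.
\end{equation}
These limits exist and are the same for all $\delta\in(0,1]$.
\end{itemize}
\end{theorem}

\subsection{Discussion}\label{sec:disc}

The proof in \cite{C19} takes five propositions and two appendices. It obtains absorption from infinite products, hitting-time estimates and a Borel--Cantelli argument. It then cites the ergodic theory of Markov operators for the uniform convergence of $P^tf$. Finally, it introduces a resolvent kernel and a lifted chain, proves that both converge uniformly, and transfers $\mu_\lambda$ to the lifted chain.

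None of these steps is needed below. Inequality \eqref{eq:key} replaces the analysis of the unperturbed process, and identity \eqref{eq:balance} replaces the resolvent and the lifted chain. Beyond elementary analysis, we use only the following facts:
\begin{itemize}
\item a bounded submartingale converges almost surely;
\item every sequence of probability measures on a compact metric space has a weakly convergent subsequence;
\item an irreducible finite Markov chain has a unique invariant distribution.
\end{itemize}

\section{Technical Derivation}\label{sec:proof}

\subsection{Unperturbed process}

Let $\Prob_z$ be the law of the unperturbed process started at $z$.

\begin{proposition}[Absorption]\label{pr:absorb}
For every $z\in\cZ$, the process $Z_t$ converges $\Prob_z$-almost surely to a state $Z_\infty\in\cS$. For each $s\in\cS$, the function $h_s(z)\df\Prob_z[Z_\infty=s]$ is continuous and satisfies $Ph_s=h_s$ and $h_s\ge p_s^{1/c}$.
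\end{proposition}

\begin{pf}
Put $g_s\df p_s^{1/c}$. When $s$ is played, each factor $y=x_{is_i}$ of $p_s$ becomes
\[
y+\epsilon u_i(s)(1-y)\;\ge\;(1-c)y+c\;\ge\;y^{1-c},
\]
by \eqref{eq:c} and the weighted inequality of arithmetic and geometric means. Hence $p_s\circ T_s\ge p_s^{1-c}$. Keeping only the term $s$ in \eqref{eq:P} gives
\begin{equation}\label{eq:key}
Pg_s\;\ge\;p_s\cdot(p_s\circ T_s)^{1/c}\;\ge\;p_s^{1+(1-c)/c}\;=\;g_s.
\end{equation}

Thus each $g_s(Z_t)$ is a bounded submartingale and converges almost surely. So the distribution $(p_s(Z_t))_{s}$ converges, and with it its marginals $x_i(t)$. By \eqref{eq:update},
\[
c\,|e_{\alpha_i(t+1)}-x_i(t)|\le|x_i(t+1)-x_i(t)|\to0.
\]
The vertices $e_{\alpha_i(t)}$ therefore converge to the same limit as $x_i(t)$, and so are eventually constant. This means that $Z_t$ converges to a point of $\cS$.

On $\cS$, the function $g_s$ is the indicator of $s$. Hence $P^tg_s\to h_s$ pointwise by bounded convergence, and the sequence is nondecreasing by \eqref{eq:key}. It follows that $h_s\ge g_s$ and $Ph_s=h_s$. As a supremum of continuous functions, each $h_s$ is lower semicontinuous. Then $h_s=1-\sum_{r\ne s}h_r$ is also upper semicontinuous.
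\end{pf}

By bounded convergence again, every bounded Borel function $f$ that is continuous at the points of $\cS$ satisfies
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}P^tf(z)=\sum_{s\in\cS}f(s)h_s(z),\qquad z\in\cZ.
\end{equation}

\subsection{Perturbed process}

\begin{proposition}[Limit points]\label{pr:limit}
If $\mu_\lambda\to\mu$ weakly along a sequence $\lambda\downarrow0$, then $\mu=\sum_{s\in\cS}\mu[h_s]\Dirac{s}$, and $\mu[h_s]=\mu[Qh_s]$ for every $s\in\cS$.
\end{proposition}

\begin{pf}
In one round, nobody trembles with probability $1-n\lambda+O(\lambda^2)$, exactly one agent trembles with probability $n\lambda+O(\lambda^2)$, and the remaining probability is $O(\lambda^2)$. So for $f\in\Cc(\cZ)$ we have $P_\lambda f=Pf+n\lambda(Qf-Pf)+O(\lambda^2)$, uniformly on $\cZ$. Integrating against $\mu_\lambda$ gives
\begin{equation}\label{eq:balance}
\mu_\lambda[f-Pf]=n\lambda\,\mu_\lambda[Qf-Pf]+O(\lambda^2).
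\end{equation}
In the limit, $\mu[f]=\mu[Pf]$ for all $f\in\Cc(\cZ)$. By iteration and \eqref{eq:limit}, $\mu[f]=\mu[P^tf]\to\sum_sf(s)\mu[h_s]$. This is the first claim.

Now take $f=h_s$ in \eqref{eq:balance}. The left side is zero, so $\mu_\lambda[Qh_s-h_s]=O(\lambda)$. Since $Qh_s-h_s$ is continuous, the second claim follows.
\end{pf}

\subsection{Proof of Theorem~\ref{th:main}}

Distinct points of $\cS$ are more than $1$ apart. For $0<\delta\le1$, we may therefore apply \eqref{eq:limit} to the indicator of $\Neig_\delta(s)$, and the limit is $h_s$. Thus the limit \eqref{eq:Phat} exists, and
\begin{equation}\label{eq:PQh}
\hat P_{rs}=Qh_s(r).
\end{equation}
This matrix is stochastic because $\sum_sh_s=1$.

Suppose that $r$ and $s$ differ only in the action of agent $j$. Then $Q$ moves $r$ to $T_sr$ with positive probability, and $h_s(T_sr)\ge p_s(T_sr)^{1/c}=(\epsilon u_j(s))^{1/c}>0$. Hence $\hat P_{rs}>0$. Changing one action at a time, we see that $\hat P$ is irreducible. So exactly one probability vector $\pi$ satisfies (b).

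Let $\mu$ be a weak limit point of $\mu_\lambda$ as $\lambda\downarrow0$. By Proposition~\ref{pr:limit} and \eqref{eq:PQh}, it is carried by $\cS$ and
\[
\mu(\{s\})=\mu[h_s]=\mu[Qh_s]=\sum_{r\in\cS}\mu(\{r\})\hat P_{rs}.
\]
Therefore $\mu=\hat\mu$. As $\cZ$ is compact and $\hat\mu$ is the only limit point, (a) follows.\hfill$\square$

\section{Stochastically Stable States}\label{sec:states}

The proof of the main theorem is complete. Its applications in \cite{C19} concern a second limit, that of $\pi=\pi(\epsilon)$ as $\epsilon\downarrow0$. The states that keep positive mass in this limit are called \emph{stochastically stable}.

\subsection{One-step transition probabilities}

Call $r,s\in\cS$ \emph{neighbors} if they differ in the action of exactly one agent.

\begin{lemma}[One-step transition probability]\label{lm:step}
If $r\ne s$ are not neighbors, then $\hat P_{rs}=0$. If they are neighbors that differ in the action of agent $j$, put $a\df u_j(r)$, $b\df u_j(s)$ and $\gamma_j\df1/(n|\cA_j|)$. Then:
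\begin{itemize}
\item[(a)] if $b\le a$, then $\hat P_{rs}\le\gamma_j\epsilon b$, with equality when $b=a$;
\item[(b)] if $b>a$, then $\hat P_{rs}\ge\gamma_j(1-a/b)$.
\end{itemize}
\end{lemma}

\begin{pf}
The kernel $Q$ moves $r$ to some $T_{s'}r$, where $s'$ is $r$ or a neighbor of $r$. From there the unperturbed process plays only $r$ and $s'$, since an action of probability zero keeps probability zero. By \eqref{eq:PQh}, this proves the first claim. For neighbors it gives $\hat P_{rs}=\gamma_jq$, where $q\df h_s(T_sr)$.

Start the process at $T_sr$ and put $y_t\df x_{js_j}(t)$, so that $y_0=\epsilon b$. From the value $y$, this process moves to
\begin{align*}
y^+&\df y+\epsilon b(1-y)&&\text{with probability }y,\\
y^-&\df y-\epsilon ay&&\text{with probability }1-y.
\end{align*}
Its limit is $1$ with probability $q$ and $0$ otherwise. Its drift is $\epsilon(b-a)y(1-y)$, so (a) follows by bounded convergence.

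For (b), let $\kappa\df\epsilon ab/(b-a)$. Direct calculation gives
\begin{multline*}
\frac{y}{y^++\kappa}+\frac{1-y}{y^-+\kappa}-\frac{1}{y+\kappa}\\
=-\frac{\epsilon(b-a)y^2(1-y)}{(y+\kappa)(y^++\kappa)(y^-+\kappa)}\le0.
\end{multline*}
So $1/(y_t+\kappa)$ is a bounded supermartingale. Hence $(1-q)/\kappa\le1/(\epsilon b+\kappa)$, that is, $1-q\le a/b$.
\end{pf}

In \cite[Lemma~5.2]{C19}, the probability of a transition is equated with that of its shortest path, and is estimated to be exponentially small in $1/\epsilon$. Lemma~\ref{lm:step} shows that this estimate fails whenever $b\ge a$.

\subsection{The minimum-resistance criterion}

Give an arrow $r\to s$ between neighbors the cost $1/u_j(s)$, where $j$ is the agent who moves. Let $\varphi(s)$ be the least total cost of a spanning tree of such arrows directed toward $s$. Up to the common factor $1/\epsilon$, this is the minimum resistance of \cite{C19}. The criterion \cite[Theorem~5.1]{C19} asserts that the set $\cS^*$ of stochastically stable states satisfies
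\begin{equation}\label{eq:crit}
\max_{s\in\cS^*}\varphi(s)<\min_{s\notin\cS^*}\varphi(s).
\end{equation}
Its proof asserts that $\pi(\cS^*)\to1$ for any set $\cS^*$ satisfying \eqref{eq:crit}.

\begin{proposition}[Counterexample]\label{pr:counter}
Both assertions fail for the two-agent game with $\cA_1=\cA_2=\{A,B\}$, $u_1\equiv4$, and
\[
u_2(AA)=3,\quad u_2(BB)=2,\quad u_2(AB)=u_2(BA)=1.
\]
\end{proposition}

\begin{pf}
Take the arrows $BB\to AB\to AA$ and add either $BA\to AA$ or $AA\to BA$. The two trees show that $\varphi(AA)$ and $\varphi(BA)$ are at most $\frac14+\frac13+\frac14=\frac56$. A tree directed toward $AB$ or $BB$ has an arrow in which agent 2 switches to $B$. That arrow costs at least $\frac12$, and the other two cost at least $\frac14$ each. So $\varphi(AB)$ and $\varphi(BB)$ are at least $1$.

By Lemma~\ref{lm:step}, agent 1 switches under $\hat P$ with probability $\epsilon$ from every state. Hence $\pi_{AA}+\pi_{AB}=\pi_{BA}+\pi_{BB}=\frac12$. By the same lemma, the chain leaves $\{AA,BB\}$ with probability at most $5\epsilon/4$ per step, and enters it from outside with probability at least $1/8$. Balancing these flows gives $\pi_{AB}+\pi_{BA}\le10\epsilon$. So $\pi_{AA}$ and $\pi_{BB}$ both tend to $\frac12$.

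The stochastically stable set is thus $\{AA,BB\}$, which violates \eqref{eq:crit}. The set $\{AA,BA\}$ satisfies \eqref{eq:crit}, but its mass tends to $\frac12$.
\end{pf}

\section{Illustration in Coordination Games}\label{sec:coord}

Let $\cS_{\rm NE}\subseteq\cS$ be the set of pure Nash equilibria. An \emph{improvement} is a move to a neighbor that strictly raises the mover's utility. A game is \emph{weakly acyclic} if $\cS_{\rm NE}$ can be reached from every profile by a sequence of improvements.

A coordination game in the sense of \cite{C19} is one in which a best response by one agent never lowers the utility of any agent. Outside $\cS_{\rm NE}$, some best response is an improvement, and it strictly raises $\sum_iu_i$. Coordination games are therefore weakly acyclic (cf.\ \cite[Claim~2.1]{CAS13}), and the next result contains \cite[Theorem~6.1]{C19}.

\begin{theorem}[Stochastic stability in weakly-acyclic games]\label{th:nash}
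In a weakly-acyclic positive-utility game, $\pi(\cS\setminus\cS_{\rm NE})\le C\epsilon$, where $C$ depends only on the game. In particular, every stochastically stable state is a pure Nash equilibrium.
\end{theorem}

\begin{pf}
By Lemma~\ref{lm:step}(b), there is $\beta\in(0,1]$, independent of $\epsilon$, such that every improvement has $\hat P$-probability at least $\beta$. From any state, the chain $\hat P$ therefore hits $\cS_{\rm NE}$ within $m\df|\cS|$ steps with probability at least $\beta^m$. So the expected hitting time $v(s)$ from $s$ is at most $M\df m\beta^{-m}$.

Outside $\cS_{\rm NE}$ we have $v-\hat Pv=1$. At a state of $\cS_{\rm NE}$ we have $v=0$, and by Lemma~\ref{lm:step}(a) the chain moves with probability at most $\epsilon\bar u$, where $\bar u\df\max_{i,\alpha}u_i(\alpha)$. There, $v-\hat Pv\ge-M\bar u\epsilon$. Averaging against $\pi$ gives
\[
0=\pi[v-\hat Pv]\ge\pi(\cS\setminus\cS_{\rm NE})-M\bar u\epsilon,
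\]
which is the claim with $C=M\bar u$.
\end{pf}

\section{Conclusions \& Future Work}\label{sec:concl}

The stochastic-stability theorem for perturbed learning automata follows from the inequality $P(p_s^{1/c})\ge p_s^{1/c}$ and a first-order expansion of the invariance equation. The game enters the proof only through the bounds \eqref{eq:c}. For small step-sizes, the limit concentrates on pure Nash equilibria in all weakly-acyclic games. We have not determined which equilibria are selected. That question calls for sharp estimates of $\hat P_{rs}$ for moves that lower the mover's utility.

\end{document}
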